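# Sharp Regime Truncation Error in Risk Sensitive Portfolio Optimization with Default Contagion and Bounded Switching Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a risk-sensitive portfolio problem with default contagion and countably many regimes can be solved from its first $n$ regimes. For bounded coefficients and uniformly elliptic volatility, Bo, Liao and Yu bounded the error by a multiple of the probability $\delta$ of leaving these regimes. We show that this estimate fails when ellipticity alone is dropped. Fix the risk sensitivity $\theta>0$, the horizon, a bound on the switching rates and the number $N\ge2$ of stocks. Then the worst-case error has the exact order $(\delta/\log(1/\delta))^{2/(2+\theta)}$ as $\delta\to0$. The upper bound needs no bounds on the market coefficients. The lower bound applies to every method that does not use the discarded coefficients before the exit time. The exponent $2/(2+\theta)$ is attained in one fixed two-stock market driven by a Poisson process. If no default lowers the intensity of a survivor, the error is at most linear in $\delta$, with a constant depending only on the horizon and the bound on the switching rates. This order is also sharp.

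## 1 Introduction

Markov chains are a common description of changing economic conditions in portfolio choice. When the chain comes from discretizing an unbounded factor, it has infinitely many states, of which only finitely many can be calibrated or stored. It is therefore important to know what the investor loses by discarding the others.

In credit markets, regimes interact with defaults. Capponi and Figueroa-López [5] treat one defaultable security under regime switching, and Jiao, Kharroubi and Pham [8] treat several contagious defaults. Sun, Wang and Yan [14] combine contagion and consumption with finitely many regimes. Contagion can have either sign: Jorion and Zhang [9] document that some bankruptcies worsen the credit of competitors and others improve it.

Bo, Liao and Yu [3] study the risk-sensitive criterion of Bielecki and Pliska [1] with contagion and countably many regimes. They stop trading when the chain leaves $\{1,\dots,n\}$ and show that the resulting values converge to a classical solution of the dynamic programming equation (DPE). Under their condition (C.1), which requires bounded coefficients and uniform ellipticity, they bound the loss by $C\delta_n$, where $\delta_n$ is the probability of an exit before the horizon [3, Lemma 4.11]. Their sequel on hidden regimes [4] also assumes bounded coefficients. For risk-sensitive Markov decision processes, Wei [15] gives finite approximations with bounded costs, and Guo, Liu and Zhang [7] prove solvability with unbounded rates. Larsen and Žitković [10] and Mostovyi and Sîrbu [12] study stability of utility maximization under perturbations of the market price of risk. To our knowledge, the estimate in [3] remains the best one for the present model, and no lower bound is known.

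We find out how far that estimate extends when the switching rates are bounded. Our first contribution is a family of counterexamples that satisfy all of (C.1) except uniform ellipticity. With two stocks and arbitrarily weak negative contagion, the loss is at least of order
$$\big(\delta_n/\log(1/\delta_n)\big)^{2/(2+\theta)}.$$
A different boundary condition does not help, and neither does learning the whole model at the exit time and re-optimizing (Theorem 4.1). Our second contribution is a matching upper bound, including the logarithm, for any fixed number of stocks and arbitrary coefficients. We also show that the linear estimate survives if contagion is nonnegative, or if the interest rate and Sharpe ratio are bounded (Theorem 4.2). No method improves on the linear order in the worst case, even under (C.1) (Proposition 4.1).

The idea of the counterexample is as follows. The default of one stock makes the others so profitable that the remaining cost decays at rate $a\approx\log(1/\delta_n)$. The investor is therefore willing to lose nearly everything at that default. With truncated data, she must allow for the opportunity ending within time $1/a$, which has probability about $\delta_n/a$. Keeping a fraction $x$ of her wealth safe then costs about $x+x^{-\theta/2}\delta_n/a$, and minimizing over $x$ gives the rate above.

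The proofs use several known tools. The lower bounds follow the two-point idea of Le Cam [11]. The upper bounds use $f$-divergences [6], a pointwise form of the duality used for credit portfolios in [2], and the comparison principle for cooperative systems [13], which is also used in [3].

Section 2 describes the market. Section 3 formulates the control problem and the notion of unavoidable error. Section 4 proves the lower and upper bounds, and Appendix A contains three auxiliary lemmas.

## 2 The Model

We use the market of [3]. Fix $T,\theta>0$ and put
$$p=\frac\theta2,\qquad \gamma=\frac1{1+p}=\frac{2}{2+\theta},\qquad\text{so that } \gamma p=1-\gamma .$$

### 2.1 Regime-Switching Process

The regime $Y$ is a conservative Markov chain on $\mathbb Z_+=\{1,2,\dots\}$ with generator $Q=(q_{il})$. **Throughout, $\sup_i|q_{ii}|\le q$ for some $q\in(0,\infty)$.** The matrix $\bar Q=Q+qI$ has nonnegative entries. Let
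$$D_n=\{1,\dots,n\},\qquad \tau_n=\inf\{t\ge0:Y_t\notin D_n\},\qquad \delta_n(s,i)=\mathbb P_i(\tau_n\le s).$$
Then $\partial_s\delta_n=Q\delta_n$ on $D_n$, and $\delta_n=1$ off $D_n$.

### 2.2 Credit Risk Model

The default indicator $Z$ takes values in $\{0,1\}^N$. Let $A(z)=\{j:z_j=0\}$ be the set of survivors, and let $z^j$ be $z$ with its $j$th entry set to $1$. The pair $(Y,Z)$ is a Markov chain. It jumps from $(i,z)$ to $(l,z)$ at rate $q_{il}$, and to $(i,z^j)$ at rate $\lambda_j(i,z)>0$ for $j\in A(z)$. Let $M_j$ be $Z_j$ minus its compensator. We call contagion *nonnegative* if

**(M)** $\lambda_j(i,z)\le\lambda_j(i,z^k)$ for all $i,z$ and all distinct $j,k\in A(z)$.

This holds automatically when $N=1$.

### 2.3 Price Processes

Let $W$ be a multidimensional Brownian motion independent of $(Y,Z)$. The bank account and the stocks follow
$$dB=r(Y)B\,dt,\quad B_0=1,\qquad dS=\operatorname{diag}(S_-)\,[\mu(Y)dt+\sigma(Y)dW-dM].$$
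Here $r(i)\ge0$, and $\Sigma(i)=\sigma(i)\sigma(i)^\top$ is positive definite for each $i$. Condition (C.1) of [3] is the conjunction of the following two conditions, which we impose only where stated.

**(B)** $r,\mu,\Sigma,\lambda$ are bounded, and $\lambda$ is bounded away from zero.

**(E)** $\Sigma(i)\ge cI$ for some $c>0$ and all $i$.

## 3 Dynamic Optimization Problem

### 3.1 Formulation of the Truncation Error

A *strategy* is a predictable process $\pi$ with $\int_0^T|\pi_t|^2dt<\infty$ a.s. and $\pi_t\in U(Z_{t-})$, where
$$U(z)=\{\pi\in(-\infty,1)^N:\pi_j=0\text{ for }j\notin A(z)\}.$$
Its wealth is the positive solution of
$$dX=X_-\big[(r+\pi^\top(\mu-r\mathbf 1))dt+\pi^\top(\sigma\,dW-dM)\big],\qquad X_0=1.$$
Maximizing the risk-sensitive criterion $-p^{-1}\log J(\pi)$ amounts to minimizing $J(\pi)=\mathbb E[X_T^{-p}]$. With $s\in[0,T]$ the time to maturity, set
$$u(s,i,z)=\inf_\pi\mathbb E_{i,z}[X_s^{-p}],\qquad u_n(s,i,z)=\inf_\pi\mathbb E_{i,z}[X_{s\wedge\tau_n}^{-p}].$$
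As in [3], we measure error by the regret $\operatorname{Reg}(\pi)=J(\pi)-u(T,i,z)$. The corresponding loss in the risk-sensitive criterion is $p^{-1}\log(1+\operatorname{Reg}(\pi)/u)$.

**Definition 3.1.** Suppose that $r\equiv0$ and $q_{il}=0$ for $l<i$, and start from $(Y_0,Z_0)=(1,0)$. The *$n$th twin* of the market is obtained by replacing $\mu(i)$ with $0$ for $i>n$. Write $J'$ and $\operatorname{Reg}'$ for its cost and regret. The *unavoidable error* is
$$\mathcal E_n=\inf\big\{\max(\operatorname{Reg}(\pi),\operatorname{Reg}'(\pi')):\ \pi=\pi'\text{ on }[0,T\wedge\tau_n]\big\}.$$

The twin has the same $(Y,Z,W)$ and the same coefficients on $D_n$, and it inherits (B), (E) and (M). A method that uses only $Q$ and these coefficients until $\tau_n$ therefore has regret at least $\mathcal E_n$ in one of the two markets, whatever it learns at $\tau_n$.

### 3.2 Dynamic Programming Equations

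For $\pi\in U(z)$, with coefficients evaluated at $(i,z)$, let
$$h_0(\pi)=-pr-p\pi^\top(\mu-r\mathbf 1)+\tfrac{p(1+p)}2\pi^\top\Sigma\pi,\qquad h(\pi)=h_0(\pi)-\sum_{j\in A(z)}\lambda_j(1+p\pi_j).$$
For a positive function $f=f(s,i,z)$, write $f^j=f(s,i,z^j)$ and
$$H(\pi;f)=h(\pi)f+\sum_{j\in A(z)}\lambda_j(1-\pi_j)^{-p}f^j,\qquad \mathcal H[f]=\min_{\pi\in U(z)}H(\pi;f).$$
The function $H(\cdot\,;f)$ is strictly convex and tends to $+\infty$ as $|\pi|\to\infty$ or $\pi_j\uparrow1$. Its minimizer is thus unique, satisfies the first-order conditions and depends continuously on the values of $f$. As a minimum of linear maps, $\mathcal H$ is concave. The DPE is
$$\partial_sf=Qf+\mathcal H[f],\qquad f(0,\cdot,\cdot)=1.\tag{3.1}$$
We use the following existence result, which does not require (C.1).

**Proposition 3.1** ([3, Proposition 4.3, Lemma 4.9, Theorem 4.2]). *For each $n$ there is a function $f_n$ with values in $(0,1]$ that is $C^1$ in $s$, solves (3.1) on $D_n$ and equals $1$ off $D_n$. The $f_n$ decrease to a strictly positive classical solution $f_\infty$ of (3.1) on $\mathbb Z_+$.*

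The strategy $\pi^{(n)}$ of [3] uses the minimizer of $H(\cdot\,;f_n)$ at $(T-t,Y_{t-},Z_{t-})$ for $t\le\tau_n$, and is zero afterwards.

**Lemma 3.1.** *Let $f$ be positive, bounded and $C^1$ in $s$, and put $F_t=f(T-t,Y_t,Z_t)$. Let $\rho_1\le\rho_2\le T$ be stopping times such that $\partial_sf\le Qf+\mathcal H[f]$ at $(T-t,Y_t,Z_t)$ for $\rho_1<t<\rho_2$. Then every strategy satisfies*
$$\mathbb E[X_{\rho_1}^{-p}F_{\rho_1}]\le\mathbb E[X_{\rho_2}^{-p}F_{\rho_2}].$$

*Proof.* By Itô's formula, $X^{-p}F$ has drift $X^{-p}(-\partial_sf+Qf+H(\pi;f))$. For $\kappa>0$, the process $X+\kappa B\ge\kappa$ is the wealth of the strategy $\pi X_-/(X_-+\kappa B)$ with initial capital $1+\kappa$. Hence $(X+\kappa B)^{-p}F$ is a bounded local submartingale between $\rho_1$ and $\rho_2$, and it satisfies the inequality. Let $\kappa\downarrow0$ and use monotone convergence. ∎

**Proposition 3.2.** *We have $u_n=f_n$, $u=f_\infty$, and*
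$$0\le\operatorname{Reg}(\pi^{(n)})\le (u_n-u)(T,i,z),\qquad \mathcal H[u]\le qu.\tag{3.2}$$
*In the setting of Definition 3.1, the twin has value $u_n(T,1,0)$, and $\mathcal E_n\le\operatorname{Reg}(\pi^{(n)})$.*

*Proof.* Lemma 3.1, applied with each horizon $s\le T$, gives $f_n\le u_n$ and $f_\infty\le u$. Under $\pi^{(n)}$, the process $X^{-p}F$ built from $f_n$ and stopped at $\tau_n$ is a nonnegative local martingale, hence a supermartingale. This gives $u_n=f_n$. Since $r\ge0$, it also gives $u\le J(\pi^{(n)})\le f_n$. Letting $n\to\infty$ yields $u=f_\infty$.

The investor can always stop trading early, so $\partial_su\le0$. Therefore $\mathcal H[u]\le-Qu\le qu$.

In the twin, wealth after $\tau_n$ is a positive local martingale. Conditional Jensen's inequality gives
$$J'(\pi')\ge\mathbb E[X_{T\wedge\tau_n}^{-p}],\tag{3.3}$$
with equality for $\pi^{(n)}$. So $\pi^{(n)}$ is optimal in the twin, and the last two claims follow. ∎

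## 4 Main Results

Put
$$\Psi(\delta)=\left(\frac{\delta}{\log(e/\delta)}\right)^{2/(2+\theta)},\qquad\Psi(0)=0.$$

### 4.1 Lower Bounds on the Truncation Error

In this subsection $\delta_n=\delta_n(T,1)$.

**Theorem 4.1.** *Fix $\theta,T,q>0$ and $N\ge2$. Each statement below holds with markets that satisfy (B) and have $r\equiv0$, constant $\mu$, diagonal $\sigma$, intensities in $[1,2]$, and a pure birth regime process with rates in $(0,q]$.*

1. *There is $c>0$ such that, for every sufficiently small $\delta>0$, some market has $\delta_1=\delta$ and $\mathcal E_1\ge c\,\Psi(\delta)$.*
2. *For every positive function $\omega$ with $\omega(0+)=0$, some fixed market has $\mathcal E_n\ge\omega(\delta_n)\Psi(\delta_n)$ for all $n$.*
3. *Some fixed market in which $Y-1$ is a Poisson process of rate $q$ has $\mathcal E_n=\delta_n^{\,2/(2+\theta)+o(1)}$ as $n\to\infty$.*

The proof needs two lemmas. The first turns strict concavity of $\mathcal H$ into regret. Let $\bar u=(u+u_n)/2$ and
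$$\Delta(s,i)=\big(\mathcal H[\bar u]-\tfrac12\mathcal H[u]-\tfrac12\mathcal H[u_n]\big)(s,i,0)\ge0.$$

**Lemma 4.1.** *In the setting of Definition 3.1, suppose that $h(\pi)\ge-K$ at $z=0$, for all $\pi$ and $i$. Then*
$$\mathcal E_n\ge\mathbb E_1\int_0^{T\wedge\tau_n}e^{-Kt}\Delta(T-t,Y_t)\,dt.$$

*Proof.* Let $\chi(s,i)=\mathbb E_i\int_0^{s\wedge\tau_n}e^{-Kt}\Delta(s-t,Y_t)dt\ge0$. This function vanishes at $s=0$ and off $D_n$. On $D_n$ it solves $\partial_s\chi=Q\chi-K\chi+\Delta$.

Put $f=\bar u+\chi\mathbf 1_{\{z=0\}}$. For $i\le n$ and $z=0$, we have $f^j=\bar u^j$, so
$$\partial_sf=Qf+\mathcal H[\bar u]-K\chi\le Qf+\mathcal H[f].$$
For $i\le n$ and $z\ne0$, the inequality $\partial_sf\le Qf+\mathcal H[f]$ follows from concavity.

Let $\pi=\pi'$ up to $\rho=T\wedge\tau_n$. The two wealth processes then agree up to $\rho$. Applying Lemma 3.1 to $f$ on $[0,\rho]$ and to $u$ on $[\rho,T]$, and using (3.3), we get
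$$\bar u(T,1,0)+\chi(T,1)\le\tfrac12\mathbb E[X_\rho^{-p}u(T-\rho,Y_\rho,Z_\rho)]+\tfrac12\mathbb E[X_\rho^{-p}]\le\tfrac12J(\pi)+\tfrac12J'(\pi').$$
So the average of the two regrets is at least $\chi(T,1)$. ∎

**The markets.** Take any bounded generator with $q_{il}=0$ for $l<i$, and positive numbers $a_i,\zeta_i$. Let $r\equiv0$, let $\sigma$ be diagonal, and set
$$\begin{aligned}&\mu_1=1,&&\lambda_1=1,&&\sigma_1^2=\gamma,\\ &\mu_j=-2,&&\lambda_j(i,z)=2-\eta_iz_1,&&\sigma_j(i)^2=\frac{(N-1)p\,\eta_i^2}{2(1+p)a_i}\qquad(j\ge2).\end{aligned}\tag{4.1}$$
With $k_i=2a_i/((N-1)p\eta_i)$, choose $\eta_i\in(0,1]$ so small that $\sigma_j(i)\le1$ and $2N(1+k_i)^{-p}\le\zeta_i$. Then (B) holds. The contagion parameters $\eta_i$ may be taken as small as we please.

At $z=0$, writing $x=1-\pi_1>0$, we have
$$h(\pi)=p\Big(\frac{x^2}2+x-\frac32\Big)-1+\sum_{j\ge2}\Big(\frac{p(1+p)}2\sigma_j^2\pi_j^2-2\Big)\ge-K,\qquad K:=2p+2N.\tag{4.2}$$
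At $z^\circ=(1,0,\dots,0)$, we have
$$h(\pi)=\sum_{j\ge2}\Big(\frac{p(1+p)}2\sigma_j^2\pi_j^2+p\eta_i\pi_j-\lambda_j\Big).$$
This is minimal at $\pi_j=-k_i$, where it equals $-a_i-\sum_{j\ge2}\lambda_j$. Hence, for $0<f\le1$,
$$-(a_i+2N)f\le\mathcal H[f]\le-a_if+\zeta_i\qquad\text{at }z^\circ.$$

Put $y=u(\cdot,\cdot,z^\circ)$ and $y_n=u_n(\cdot,\cdot,z^\circ)$. Insert these bounds and (4.2) into (3.1) and apply Dynkin's formula, which is legitimate because $u$, $u_n$ and $Q$ are bounded. We obtain $u(s,i,0)\ge e^{-KT}$ and
$$y(s,i)\le\mathbb E_i\Big[e^{-\int_0^sa_{Y_t}dt}+\int_0^s\zeta_{Y_t}dt\Big],\qquad y_n(s,i)\ge\mathbb E_i\Big[e^{-\int_0^{\tau_n}(a_{Y_t}+2N)dt}\Big].\tag{4.3}$$

The next lemma shows that a post-default error of size $y_n$ has a pre-default effect of size $y_n^\gamma$.

**Lemma 4.2.** *In the market (4.1), let $c_0=2^{-p-4}pe^{-KT}$ and $c_1=pe^{-KT}/16$. If $y(s,i)\le c_0y_n(s,i)$, then $\Delta(s,i)\ge c_1y_n(s,i)^\gamma$.*

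*Proof.* Let $\bar\pi$ minimize $H(\cdot\,;\bar u)$ at $(s,i,0)$, and let $x=1-\bar\pi_1$. By (4.2), the first-order condition in $x$ gives
$$(1+x)x^{1+p}=\frac{y+y_n}{2\bar u}\ge\frac{y_n}2.\tag{4.4}$$
Thus $x^{-p}y\le2c_0x(1+x)$ and $x(1+x)\ge\big((1+x)x^{1+p}\big)^\gamma\ge y_n^\gamma/2$.

Let $\hat\pi$ be $\bar\pi$ with $x$ replaced by $x/2$. Since $H$ is linear in its second argument,
$$\begin{aligned}2\Delta&=\big(H(\bar\pi;u)-\mathcal H[u]\big)+\big(H(\bar\pi;u_n)-\mathcal H[u_n]\big)\\&\ge H(\bar\pi;u)-H(\hat\pi;u)\\&=p\big(\tfrac38x^2+\tfrac12x\big)u-(2^p-1)x^{-p}y\\&\ge x(1+x)\big(\tfrac38pe^{-KT}-2^{p+1}c_0\big)\ \ge\ \tfrac18pe^{-KT}y_n^\gamma.\qquad∎\end{aligned}$$

*Proof of Theorem 4.1.* Use (4.1) with birth rates $q_{i,i+1}=\nu_i\in(0,q]$, a nondecreasing sequence $(a_i)$, and $\zeta_i=e^{-a_iT}$. Integrating the densities of the jump times gives
$$\mathbb P_1(Y_t=m)\ge e^{-qt}\nu_1\cdots\nu_{m-1}\frac{t^{m-1}}{(m-1)!},\qquad e^{-qT}\le\frac{n!\,\delta_n}{\nu_1\cdots\nu_nT^n}\le1.\tag{4.5}$$
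For $m\le n$ and $s\ge T/2$, (4.3) gives
$$y(s,m)\le(1+T)e^{-a_mT/2},\qquad y_n(s,m)\ge\Pi_{m,n}:=\prod_{l=m}^n\frac{\nu_l}{\nu_l+a_l+2N}.$$
Restrict the integral in Lemma 4.1 to $\{t\le T/2,\ Y_t=m\}$, and apply Lemma 4.2. With $c_2=c_1e^{-(K+q)T}$, we find
$$(1+T)e^{-a_mT/2}\le c_0\Pi_{m,n}\quad\Longrightarrow\quad\mathcal E_n\ge c_2\frac{(T/2)^m}{m!}\,\nu_1\cdots\nu_{m-1}\,\Pi_{m,n}^\gamma.\tag{4.6}$$

For parts 1 and 2, take nonincreasing $\nu_i<1$, $a_i=(4/T)\log(1/\nu_i)$ and $m=n$. Fix $\nu_1,\dots,\nu_{n-1}$ and let $\nu_n\to0$. Then $e^{-a_nT/2}=\nu_n^2$ and $\Pi_{n,n}\sim\nu_n/a_n$, while $\delta_n\asymp\nu_n$ by (4.5). So (4.6) gives
$$\mathcal E_n\ge c^{(n)}\Psi(\delta_n)$$
for all sufficiently small $\nu_n$, whatever the later rates are. Here $c^{(n)}>0$ depends only on the fixed parameters and the earlier rates.

Part 1 follows by taking all $\nu_i$ equal to $\nu$, where $1-e^{-\nu T}=\delta$. Part 2 follows by choosing the $\nu_n$ successively, so small that also $\omega(\delta_n)\le c^{(n)}$.

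For part 3, take $\nu_i=q$, $a_i=i\log^2(i+1)$ and $m=\lceil n/\sqrt{\log n}\,\rceil$. Then
$$\Pi_{m,n}\ge\Big(\frac q{q+a_n+2N}\Big)^n=e^{-(1+o(1))n\log n},\qquad a_m\sim n\log^{3/2}n.$$
So the hypothesis of (4.6) holds for large $n$. Since $m\log m=o(n\log n)$ and $\delta_n=e^{-(1+o(1))n\log n}$, we obtain $\mathcal E_n\ge\delta_n^{\gamma+o(1)}$. The reverse inequality follows from Proposition 3.2 and Theorem 4.2 below. ∎

A simpler example shows that the order found in [3] is the best possible under its own hypotheses.

**Proposition 4.1.** *Fix $\theta,T,q>0$. There is $c>0$ such that, for every sufficiently small $\delta>0$, some one-stock market has $\delta_2=\delta$ and $\mathcal E_2\ge c\delta$. These markets satisfy (M), and they satisfy (B) and (E) with constants independent of $\delta$.*

*Proof.* Keep only stock 1 of (4.1). Take $n=2$ and birth rates $\nu_1=\nu\le q$, $\nu_i=q$ for $i\ge2$. The continuous function $\Delta(\cdot,2)$ does not depend on $\nu$.

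After default, $u=u_2=1$. The minimizer for a pre-default value $f$ therefore solves $(1+x)x^{1+p}=1/f$, so different values have different minimizers. Hence $\Delta(s,2)>0$ whenever $u(s,2,0)\ne u_2(s,2,0)$.

If these two functions of $s$ were identical, (3.1) would give $u(\cdot,3,0)\equiv1$. But $\partial_su(0,3,0)=\mathcal H[1]<0$, because $H(0;1)=0$ and $\partial_\pi H(0;1)=-p$. So $\Delta(\cdot,2)\not\equiv0$. Lemma 4.1 and (4.5) now give $\mathcal E_2\ge c'\nu$ and $\delta_2\asymp\nu$. Finally, $\delta_2$ is continuous in $\nu$. ∎

### 4.2 Matching Upper Bounds

**Theorem 4.2.** *Consider any market of Section 2, so that the switching rates are at most $q$. For all $n$ and $(s,i,z)$, the error $w=u_n-u$ and the probability $\delta=\delta_n(s,i)$ satisfy the following.*

1. *$w\le(1+p)\delta^\gamma$, and $w\le C\,\Psi(\delta)$, where $C$ depends only on $\theta$, $N$ and $qT$.*
2. *Under (M), $w\le e^{qT}\delta$.*
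3. *If $\alpha:=\sup_i\{pr+\frac{p\gamma}2(\mu-r\mathbf 1)^\top\Sigma^{-1}(\mu-r\mathbf 1)\}<\infty$, then $w\le e^{(q+(1-\gamma)N\alpha)T}\delta$.*

*At $s=T$, the same bounds hold for $\operatorname{Reg}(\pi^{(n)})$.*

Fix $n$ and write $v=u_n$, so that $0<u\le v\le1$. Besides $w$, we use
$$g=v^\gamma-u^\gamma,\qquad\varepsilon=1-(u/v)^\gamma,\qquad G=g^{1+p}=v\varepsilon^{1+p},\qquad\Theta=G\Big(\frac2p+\log\frac1\varepsilon\Big),$$
with $\Theta=0$ when $\varepsilon=0$. Let $g^*=\max_{j\in A(z)}g^j$ and $G^*=(g^*)^{1+p}$, where an empty maximum is $0$.

Lemma A.2 provides numbers $\beta=\beta(i,z)\ge0$ such that $\mathcal H[v]\ge-\beta v$ and
$$v^{\gamma-1}\mathcal H[v]-u^{\gamma-1}\mathcal H[u]\le-\beta(g-g^*)\qquad\text{wherever }g\ge g^*.\tag{4.7}$$
In particular, $\partial_sv\ge-(q+\beta)v$ on $D_n$, so
$$v(s,i,z)\ge e^{-(q+\beta(i,z))s}.\tag{4.8}$$

**Lemma 4.3.** *We have $\Theta\le2/p$. At every point with $i\le n$ and $g\ge g^*$,*
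$$\partial_sG\le QG-\beta g^p(g-g^*),\qquad\partial_sw\le\bar Qw,\qquad\partial_s\Theta\le\bar Q\Theta.$$

*Proof.* The functions $G,w,\Theta$ have the form $\Phi(u,v)=v\phi(\varepsilon)$, where $\phi$ is respectively
$$\varepsilon^{1+p},\qquad1-(1-\varepsilon)^{1+p},\qquad\varepsilon^{1+p}\ell\quad\text{with }\ell=2/p+\log(1/\varepsilon).$$
For the third function,
$$\phi'=\varepsilon^p\big((1+p)\ell-1\big)\ge0,\qquad \phi''=\varepsilon^{p-1}\big(p(1+p)\ell-1-2p\big)\ge0.$$
In particular $\Theta\le\phi(1)=2/p$. In all three cases, $0\le\gamma\varepsilon\phi'\le\phi$.

Each $\Phi$ is convex on $\{0<u\le v\}$. Indeed, $w$ is linear. In the other two cases $t\mapsto\phi(1-t^\gamma)$ is convex, and $\Phi$ is its perspective function. The tangent plane inequality therefore gives $\Phi_uQu+\Phi_vQv\le Q\Phi$.

The partial derivatives are
$$\Phi_u=-\gamma\phi'\,(v/u)^{1-\gamma},\qquad\Phi_v=\phi+\gamma(1-\varepsilon)\phi'\ge0.$$
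Using (3.1) and then (4.7), we get
$$\partial_s\Phi\le Q\Phi+(\phi-\gamma\varepsilon\phi')(v/u)^{1-\gamma}\mathcal H[u]-\Phi_vv^{1-\gamma}\beta(g-g^*).$$
For $G$, the middle term vanishes and $\Phi_vv^{1-\gamma}=g^p$. For $w$ and $\Theta$, (3.2) gives $(v/u)^{1-\gamma}\mathcal H[u]\le qv$, so the middle term is at most $q\Phi$. ∎

Next define
$$R=e^{qs}\delta,\qquad L_0=8+e^8qT,\qquad L=L_0-\log R,\qquad\hat R=R/L,$$
with $\hat R=0$ when $R=0$. Then $L\ge\log(e/\delta)$ everywhere, and $\partial_sR=\bar QR$ on $D_n$.

**Lemma 4.4.** *We have $G\le\delta$ and $G\le C\hat R$, where $C$ depends only on $p$, $N$ and $qT$.*

*Proof.* Both claims are proved by induction on the number of survivors.

*Step 1: $G\le\delta$.* By induction $G^*\le\delta$. Wherever $G>\delta$, we therefore have $g\ge g^*$, and Lemma 4.3 gives $\partial_s(G-\delta)\le Q(G-\delta)$. Also $G\le\delta$ at $s=0$ and off $D_n$. The comparison principle, Lemma A.1, gives the claim. In particular $G\le R$.

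For the second claim, assume $G^*\le C'\hat R$. This holds with $C'=0$ when there are no survivors.

*Step 2: $\Theta\le C''R$, where $C''=C'+2/p+1$.* At a point where $0<g<g^*$, we have $GL\le C'R$. Since $G\le\varepsilon$ and $G\le R$,
$$\Theta\le G\Big(\frac2p+\log\frac1R+\log\frac RG\Big)\le\frac2pR+C'R+R.$$
Thus $g\ge g^*$ wherever $\Theta>C''R$. Off $D_n$, we have $\Theta\le2/p\le C''R$, and $\Theta=0$ at $s=0$. Lemma 4.3 and Lemma A.1, applied to $\Theta-C''R$, give the claim.

*Step 3: $G\le C\hat R$, where $C=\max\{2^{1+p}C',\,2(1+p)C'',\,8L_0\}$.* Let $f=G-C\hat R$. Off $D_n$ we have $R\ge1$ and $L\le L_0$, so $f\le0$. The same holds at $s=0$.

Consider a point where $f>0$. There $R\ge G>CR/L$, and hence
$$L>8L_0,\qquad g\ge2g^*,\qquad(1+p)\log\frac1\varepsilon\le(1+p)\frac\Theta G\le\frac L2.$$
The last inequality forces $v$ to be small:
$$\log v=\log G+(1+p)\log\frac1\varepsilon\le\log R+\frac L2=L_0-\frac L2.$$
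By (4.8), $\beta s\ge L/2-L_0-qT\ge L/4$. Lemma A.3 then yields
$$\beta g^p(g-g^*)\ge\frac{\beta G}2\ge\frac{CR}{8s}\ge C\bar Q\hat R\ge CQ\hat R.$$
Since $\hat R$ is nondecreasing in $s$, Lemma 4.3 gives $\partial_sf\le\partial_sG\le Qf$. Lemma A.1 shows that $f\le0$. ∎

**Lemma 4.5.** *Under (M), $u(s,i,z)\le u(s,i,z^k)$ for all $k\in A(z)$.*

*Proof.* It suffices to prove this for $v=u_n$ and let $n\to\infty$. We use induction on $|A(z)|$. Put $f=v-v^k$ and $v^{jk}=v(s,i,(z^k)^j)$.

Let $\pi$ be the minimizer for $v$ at $(s,i,z^k)$. It lies in $U(z)$ and has $\pi_k=0$. With $h$ evaluated at $z$,
$$\mathcal H[v](z)\le h(\pi)f+h_0(\pi)v^k+\sum_{j\in A(z^k)}\lambda_j(i,z)\big[(1-\pi_j)^{-p}v^j-(1+p\pi_j)v^k\big].$$
By induction, $v^j\le v^{jk}$ and $v^k\le v^{jk}$. We may thus replace $v^j$ with $v^{jk}$. Each bracket is then nonnegative, because $(1-\pi_j)^{-p}\ge1+p\pi_j$. By (M), we may next replace $\lambda_j(i,z)$ with $\lambda_j(i,z^k)$. This gives
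$$\mathcal H[v](z)\le h(\pi)f+\mathcal H[v](z^k).$$
So $\partial_sf\le Qf+h(\pi)f$ on $D_n$. The coefficient $h(\pi)$ is bounded on $[0,T]\times D_n$ by continuity, and Lemma A.1 applies. ∎

*Proof of Theorem 4.2.* We have
$$w=(1+p)\int_0^g(u^\gamma+t)^p\,dt\le(1+p)G^\gamma.\tag{4.9}$$
Part 1 follows from Lemma 4.4, since $\hat R\le e^{qT}\delta/\log(e/\delta)$.

Now suppose that $u\le\Lambda u^j$ everywhere, for all survivors $j$ and some $\Lambda\ge1$. We claim that
$$w\le\Lambda^{(1-\gamma)|A(z)|}R.\tag{4.10}$$
If $g<g^j$, the integral in (4.9) shows that $w\le\Lambda^{1-\gamma}w^j$. By induction on $|A(z)|$, (4.10) can therefore fail only where $g\ge g^*$. There $\partial_sw\le\bar Qw$. Since (4.10) holds at $s=0$ and off $D_n$, Lemma A.1 proves it everywhere.

Under (M), Lemma 4.5 allows $\Lambda=1$, which gives part 2.

In part 3, $h_0\ge-\alpha$. So $f=e^{-\alpha s}$ satisfies $\mathcal H[f]\ge-\alpha f$, and Lemma 3.1 gives $u\ge e^{-\alpha T}$. We may thus take $\Lambda=e^{\alpha T}$. The statement on regret follows from (3.2). ∎

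We close with an example showing that the logarithm is due to the bound on the switching rates. Among estimates that are uniform in $q$, the bound $(1+p)\delta^\gamma$ has the best possible order.

**Example 4.1.** Fix $N\ge2$ and $0<\nu\le1/T$. Let $q_{i,i+1}=4n/T$ for $i<n$ and $q_{i,n+1}=\nu$ for $i\le n$, with no other transitions. In (4.1), take $a_i=1$ for $i<n$, $a_i=n$ for $i\ge n$, and $\zeta_i=1/n$.

Then $\tau_n$ is exponential with rate $\nu$. Before $\tau_n$, the chain climbs to $n$ along an independent Poisson process. Write $\mathrm{Poi}(m)$ for a Poisson variable with mean $m$. For $s\ge T/2$ and $i\le n/2$, (4.3) gives
$$y(s,i)\le\mathbb P(\mathrm{Poi}(4n/3)<n)+e^{-nT/6}+T/n\longrightarrow0\qquad(n\to\infty),$$
$$y_n(s,i)\ge e^{-(1+2N)T}\,\mathbb P(\tau_n\le T/16)\,\mathbb P(\mathrm{Poi}(n/4)<n/2)\ge c\nu.$$
Moreover, $\mathbb P_1(Y_t\le n/2)\ge1/2$ for $t\le T/16$ and large $n$. The constants in Lemmas 4.1 and 4.2 do not depend on $Q$. Hence, for all sufficiently large $n$,
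$$\mathcal E_n\ge c'\,\delta_n(T,1)^\gamma,\qquad\delta_n(T,1)=1-e^{-\nu T},$$
where $c'>0$ depends only on $\theta$, $T$ and $N$.

**Remark 4.1.** For fixed $\theta,T,q$ and $N\ge2$, Theorems 4.1 and 4.2 identify $\Psi(\delta)$ as the worst-case order, and the strategy of [3] achieves it. We have not determined the best dependence of the constant on $N$. Parts 2 and 3 of Theorem 4.2 use bounded switching rates, which [3, Lemma 4.11] does not assume.

## A Auxiliary Lemmas

**Lemma A.1.** *Let $f$ be bounded on $[0,T]\times\mathbb Z_+$ and continuous in $s$, with $f\le0$ at $s=0$ and off $D_n$. Suppose that, for some constant $C\ge0$, the derivative $\partial_sf$ exists and satisfies $\partial_sf\le Qf+Cf$ wherever $f>0$. Then $f\le0$.*

*Proof.* Otherwise $e^{-(C+1)s}f$ attains a positive maximum at some $s>0$ and $i\le n$. There $Qf\le0$ and $\partial_sf\ge(C+1)f$, a contradiction. ∎

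**Lemma A.2.** *For each $(i,z)$ there is $\beta\ge0$ such that $\mathcal H[f]\ge-\beta f$ for all positive $f$, and (4.7) holds.*

*Proof.* All sums run over $A(z)$. For $\kappa\in[0,\infty)^{A(z)}$, put
$$\xi_j(\kappa)=(1+p)\lambda_j^\gamma\kappa_j^{1-\gamma},\qquad b(\kappa)=-\min_{\pi\in\mathbb R^{A(z)}}\Big\{h(\pi)-p\sum_j\kappa_j(1-\pi_j)\Big\}.$$
The minimum is finite because $\Sigma(i)$ is positive definite. Taking $\pi=0$ and using the weighted arithmetic–geometric mean inequality, we get
$$b(\kappa)\ge\sum_j(\lambda_j+p\kappa_j)\ge\sum_j\xi_j(\kappa).$$
The same inequality gives, for $\pi\in U(z)$,
$$\lambda_j(1-\pi_j)^{-p}f^j+p\kappa_j(1-\pi_j)f\ge\xi_j(\kappa)(f^j)^\gamma f^{1-\gamma}.\tag{A.1}$$
Summing over $j$ and minimizing over $\pi$ yields
$$f^{\gamma-1}\mathcal H[f]\ge\sum_j\xi_j(\kappa)(f^j)^\gamma-b(\kappa)f^\gamma.\tag{A.2}$$

Let $\pi^*$ minimize $H(\cdot\,;f)$, and take $\kappa_j=\lambda_j(1-\pi_j^*)^{-1-p}f^j/f$. Then (A.1) is an equality at $\pi^*$. The first-order conditions $\partial_jh(\pi^*)+p\kappa_j=0$ show that $\pi^*$ also attains the minimum defining $b(\kappa)$. So (A.2) is an equality for this $\kappa$.

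Set $\beta=\inf_\kappa b(\kappa)$. The first claim follows from (A.2). For the second, choose $\kappa$ giving equality for $v$, and apply (A.2) to $u$. Where $g\ge g^*$,
$$v^{\gamma-1}\mathcal H[v]-u^{\gamma-1}\mathcal H[u]\le\sum_j\xi_j(\kappa)g^j-b(\kappa)g\le-b(\kappa)(g-g^*)\le-\beta(g-g^*).\qquad∎$$

**Lemma A.3.** *The function $\hat R$ is continuous and nondecreasing in $s$, and smooth for $s>0$. On $(0,T]\times D_n$ it satisfies $\bar Q\hat R\le R/(8s)$.*

*Proof.* By uniformization, $R(s,i)=\sum_{k\ge0}t_k$, where $t_k=\varrho_k(i)(qs)^k/k!$. Here $\varrho_k(i)\in[0,1]$ is the probability that the discrete chain with transition matrix $\bar Q/q$, started at $i$, has been outside $D_n$ by step $k$. Thus $R(\cdot,i)$ is smooth and nondecreasing, and it is either identically zero or positive for all $s>0$. This proves the first assertion.

Let
$$\bar R(s,i)=\frac1s\int_0^sR(t,i)\,dt=\sum_k\frac{t_k}{k+1}.$$
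If $R>0$, put $\bar k=\sum_kkt_k/R$. Jensen's inequality, used twice, gives
$$\bar R\ge\frac R{1+\bar k},\qquad e^{8\bar k}\le\frac1R\sum_ke^{8k}t_k\le\frac{\exp(e^8qT)}R.$$
Hence $8(1+\bar k)\le L$, and $\hat R\le\bar R/8$ in every regime. On $D_n$, we have $\bar Q\bar R=s^{-1}\int_0^s\partial_tR\,dt=R/s$. The claim follows because $\bar Q$ has nonnegative entries. ∎
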